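\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\Var}{\operatorname{Var}}

\title{Worst-case mixing of block slice samplers for Bayesian GLMMs and GAMs with linear inequality constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shape and linear inequality constraints in generalized linear mixed models (GLMMs) and generalized additive models (GAMs) can be handled by a block slice sampler, which Ren, Morris and Barnett proved to be uniformly ergodic. Their proof bounds the mixing time by a multiple of $1/\delta$, where the minorization constant $\delta$ is typically below $\exp(-cN^2)$ for $N$ observations. Under the same hypotheses we replace $1/\delta$ by $\log^2(1/\delta)$, up to a constant depending on the random effect prior, a polynomial in the dimension and an explicit logarithmic factor. The bound holds from every starting point, and the exponent two is optimal. For logistic, Poisson, exponential hazards and normal models of fixed dimension, with an intercept and bounded covariates, we show that $O(N^2\log N)$ iterations suffice. This order is attained, and order $N^2$ is necessary whenever the mean response stays away from zero. We also give a necessary and sufficient condition for uniform ergodicity when priors may be flat or untruncated.
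\end{abstract}

\section{Introduction}

Monotone baseline functions, convex dose response curves and ordered treatment effects all lead to regression coefficients that lie in a polyhedron. Slice sampling with one auxiliary variable per observation (Damien, Wakefield and Walker, 1999) suits such models, because the likelihood then contributes only further linear inequalities. Ghosal and Ghosh (2022) used this construction for constrained generalized linear models. Ren, Morris and Barnett (2022) extended it to GLMMs and GAMs with unknown smoothing parameters. Their main theorem states that the resulting chain is uniformly ergodic. Its proof combines the minorization of Mira and Tierney (2002) with the truncated gamma argument of Wang and Roy (2018).

Uniform ergodicity guarantees that one run length works for all starting points, but a one-step minorization says little about that length. We show that, for ordinary regression data, the length it certifies is at least $\exp(cN^2)$. Quantitative results for slice samplers mostly concern a single auxiliary variable (Roberts and Rosenthal, 1999; Natarovskii, Rudolf and Sprungk, 2021; Rudolf and Sch\"ar, 2024). Polynomial bounds are known for other data augmentation schemes in probit, logistic and lasso regression (Lee and Zhang, 2024; Ascolani and Zanella, 2025; Cui and Qin, 2025). Those bounds depend on the initial distribution and do not cover the present sampler. We know of no earlier bound for it that is polynomial in $N$.

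We prove such a bound, uniformly over starting points, together with lower bounds. We keep the hypotheses of Ren et al.\ (2022), so the cumulant functions need only be convex and nonnegative, and the posterior need not be log-concave. The proof has two parts. A drift argument brings the chain from an arbitrary state to a law with bounded density relative to the posterior. An isoperimetric inequality, in a metric built from the slice factors, then controls the remaining time. To pass from isoperimetry to mixing we follow Lov\'asz (1999), Goel, Montenegro and Tetali (2006) and Andrieu et al.\ (2024). We also determine exactly when the truncation of the gamma prior can be dropped.

\section{Methods}

\subsection{Constrained Bayesian GLMMs}

Let $\eta=(\beta,u_1,\dots,u_r)\in\R^d$ consist of fixed effects and $r\ge0$ blocks of random effects or spline coefficients, $u_j\in\R^{q_j}$. The design matrix $\bM$ has rows $m_1^\top,\dots,m_N^\top$. The constraint set $\cC=\{\eta:\mathbf{R}\eta\ge\mathbf{c}\}$ has nonempty interior. For convex functions $\xi_i:\R\to[0,\infty)$ put
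\[
f_i(\eta)=\xi_i(m_i^\top\eta),\qquad \Xi=\sum_{i=1}^N f_i .
\]
The likelihood is $\exp\{y^\top\bM\eta-\Xi(\eta)\}$. The priors are $\beta\sim\mathrm N(\mu,\Sigma)$, $u_j\mid\tau_j\sim\mathrm N(0,\tau_j^{-1}I)$ and $\tau_j\sim\mathrm{TG}(a_0,b_0,\tau_0)$, jointly restricted to $\eta\in\cC$. Here TG is the gamma law with shape $a_0>0$ and rate $b_0>0$, truncated below at $\tau_0>0$. Write
\[
\bA(\tau)=\Sigma^{-1}\oplus\tau_1I\oplus\dots\oplus\tau_rI,\qquad
\bA_0=\bA(\tau_0,\dots,\tau_0),\qquad
\mu_*=\bM^\top y+(\Sigma^{-1}\mu,0).
\]
Ren et al.\ (2022) take $r=2$, with one monotone block and one smooth block.

Let $U(\eta)$ be $\frac12\eta^\top\bA_0\eta-\mu_*^\top\eta$ minus its minimum over $\cC$. The marginal posterior is
\[
\pi(\eta)\propto \I(\eta\in\cC)\,e^{-U(\eta)-\Xi(\eta)}w(\eta),\qquad
w(\eta)=\E\prod_{j=1}^r e^{-(\tau_j-\tau_0)|u_j|^2/2},
\]
where the expectation is over independent $\tau_j\sim\mathrm{TG}(a_0+q_j/2,b_0,\tau_0)$.

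\subsection{Block slice sampler}

We write the uniform auxiliary variables as $e^{-s_i}$. One iteration from $\eta'\in\cC$ is as follows.
\begin{enumerate}
\item Independently draw $E_i\sim\mathrm{Exp}(1)$ and $\tau_j\sim\mathrm{TG}(a_0+q_j/2,\,b_0+|u_j'|^2/2,\,\tau_0)$. Put $s_i=f_i(\eta')+E_i$.
\item Draw $\eta$ from $\mathrm N\{\bA(\tau)^{-1}\mu_*,\bA(\tau)^{-1}\}$ restricted to the slice
\[
S=\{\eta\in\cC: f_i(\eta)\le s_i\text{ for all }i\}.
\]
\end{enumerate}
Let $K$ be the transition kernel of the $\eta$-chain. As a marginal of a two-block Gibbs sampler, it is reversible and positive semidefinite on $L^2(\pi)$.

\section{Uniform ergodicity and mixing time}

With $\|\cdot\|$ denoting total variation distance, define
\[
\tmix=\min\Big\{n:\sup_{\eta\in\cC}\|K^n(\eta,\cdot)-\pi\|\le1/4\Big\}.
\]
Uniform ergodicity means $\tmix<\infty$, and then $\sup_\eta\|K^n(\eta,\cdot)-\pi\|\le2^{-\lfloor n/\tmix\rfloor}$.

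Let $\nu$ be the probability measure with density proportional to $e^{-U}$ on $\cC$, and put $\delta=\E_\nu(e^{-\Xi}w)$. The existing argument gives $K(\eta,\cdot)\ge\delta\pi$, and hence $\tmix\le\lceil\delta^{-1}\log4\rceil$. We check in the Proofs section that this $\delta$ is at least the constant of Ren et al.\ (2022).

Our bounds involve three posterior means,
\[
G=d+\E_\pi U,\qquad H=1+\E_\pi\Xi,\qquad
B=\sum_{i=1}^N(m_i^\top\bA_0^{-1}m_i)^{1/2}\,\E_\pi|\xi_i'(m_i^\top\eta)| .
\]
At a kink, $|\xi_i'|$ denotes the larger one-sided value. We allow $B=\infty$. One more quantity enters, only through its logarithm. Put $\Xi^\flat=\log(1+\Xi)$ if every $\xi_i(v)$ is a multiple of $e^v$, and $\Xi^\flat=\Xi$ otherwise. Call $L\ge2$ an \emph{entrance level} if
\[
K(\eta,\{U+\Xi^\flat\le L\})\ge1/4\qquad\text{for all }\eta\in\cC .
\]
Lemma~\ref{lem:entrance} below supplies a finite entrance level for every model.

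Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $r,q_1,\dots,q_r$, $a_0$ and $b_0\tau_0$. They do not depend on the data, the $\xi_i$, the constraints, or the dimension and prior of $\beta$. For $r=0$ they are absolute.

\begin{theorem}\label{thm:main}
Assume that $a_0,b_0,\tau_0>0$ and that the $\xi_i$ are convex and nonnegative. Let $L$ be an entrance level and $\Lambda=\log(NGHL)$. Then
\begin{equation}\label{eq:main}
\frac{cG}{d}\ \le\ \tmix\ \le\ C\Big[\min\{(G+H)^2,\,B^2\Lambda\}+d\,(G+dH)\,\Lambda\Big].
\end{equation}
Moreover $G+H\le4\mathcal D$, where $\mathcal D=d+\log(1/\delta)$. Consequently
\begin{equation}\label{eq:delta}
\tmix\le C\big\{\mathcal D^2+d^2\,\mathcal D\log(N\mathcal DL)\big\}.
\end{equation}
\end{theorem}

\begin{lemma}\label{lem:entrance}
Suppose that, from every state, the slice contains with probability at least $1/2$ a point $z$ with $U(z)+z^\top\bA_0z\le R$. Then
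\[
L=2+\max\{U(\eta)+\Xi^\flat(\eta):\eta\in\cC,\ U(\eta)\le C(R+d)\}
\]
is an entrance level. Such an $R$ always exists. Choose $v_i$ with $\xi_i(v_i)\le\inf\xi_i+1/(2N)$, and let $\sigma$ be the least singular value of any matrix formed from linearly independent rows of $\bM$ and $\mathbf R$. Then, with probability at least $1/2$, the slice contains a point with
$|z|\le\sqrt d\,\sigma^{-1}\max(|v|_\infty,|\mathbf c|_\infty)$.
\end{lemma}

For the logistic, Poisson and normal families, $\Xi^\flat$ grows at most quadratically. The conditioning of the design therefore enters $\Lambda$ only through $\log(1/\sigma)$.

We next relax the priors. Replace $\Sigma^{-1}$ by any positive semidefinite matrix, and give each block its own truncation point $\tau_{0j}\ge0$. Define $\bA_0$, $\mu_*$ and the sampler accordingly.

\begin{theorem}\label{thm:iff}
In this setting, assume that $a_0,b_0>0$, that the $\xi_i$ are convex and nonnegative, and that the posterior is proper. The chain is uniformly ergodic if and only if
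\begin{equation}\label{eq:cone}
y^\top\bM v<0\quad\text{for every }v\ne0\text{ with }\bA_0v=0\text{ and }\mathbf Rv\ge0 .
\end{equation}
\end{theorem}

The theorem of Ren et al.\ (2022) is the case of nonsingular $\bA_0$, in which \eqref{eq:cone} is vacuous. In their model, uniform ergodicity fails for every data set if the precision of the unconstrained smooth block is not truncated. The same is true of the monotone block when, as in their examples, its basis is made orthogonal to $y$.

\subsection{Posterior inference: run length and Monte Carlo variance}

For $n=\tmix$, the operator $K^n-\pi$ has norm at most $1/2$ on $L^\infty(\pi)$. By reversibility the same holds on $L^1(\pi)$, and by interpolation on $L^2(\pi)$. Hence the spectral gap satisfies
\begin{equation}\label{eq:gap}
\operatorname{gap}(K)\ge1/(2\tmix).
\end{equation}
For $g\in L^2(\pi)$, the variance in the Markov chain central limit theorem is therefore at most $4\tmix\Var_\pi g$. Thus Theorem~\ref{thm:main} bounds both the burn-in and the Monte Carlo error of the posterior means from which joint bands are built.

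\section{Illustrative examples}

We first let $N$ grow while $d$, the prior and $\cC$ stay fixed. Assume that $0\in\cC$ and that $\beta_1$ is an unconstrained intercept. Assume also that $|m_i|\le b$ and $\sum_iy_i^2\le bN$ for a fixed $b\ge1$. We consider three families:
\begin{itemize}
\item logistic, including current status proportional odds: $\xi_i(v)=\log(1+e^v)$ and $y_i\in\{0,1\}$;
\item Poisson or exponential hazards: $\xi_i(v)=t_ie^v$, with $1/b\le t_i\le b$ and $y_i\ge0$;
\item normal: $\xi_i(v)=v^2/2$.
\end{itemize}
The model may be misspecified, the design rank deficient and the data separated.

\begin{corollary}\label{cor:N}
Uniformly over these data sets, $\tmix=O(N^2\log N)$. If also $|\sum_iy_i|\ge N/b$, then for large $N$ both $\tmix$ and $\log(1/\delta)$ are at least a positive multiple of $N^2$.
\end{corollary}

Neither the order $N^2\log N$ nor the exponent in \eqref{eq:delta} can be lowered.

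\begin{proposition}\label{prop:sharp}
Consider logistic regression with $r=0$ and a standard normal prior.
\begin{enumerate}
\item[(a)] If $d=1$, $\cC=\R$ and $m_i=y_i=1$ for all $i$, then $\tmix\asymp N^2\log N$.
\item[(b)] If $N=d=2$, $\bM=\gamma I$, $y=0$ and $\cC=\{\beta\ge0:\beta_1+\beta_2\ge1\}$, then $\tmix\asymp\log^2(1/\delta)\asymp\gamma^2$ as $\gamma\to\infty$.
\end{enumerate}
\end{proposition}

The quadratic cost comes from the way the likelihood is factorized. Suppose that the $\xi_i$ are differentiable. Let $\hat\eta$ minimize $U+\Xi$ over $\cC$, and put $\hat v_i=m_i^\top\hat\eta$. The posterior is unchanged if $\xi_i$ and $y_i$ are replaced by
\[
\xi_i(v)-\xi_i(\hat v_i)-\xi_i'(\hat v_i)(v-\hat v_i)\qquad\text{and}\qquad y_i-\xi_i'(\hat v_i).
\]
Cornish et al.\ (2019) used this kind of expansion about the mode in factorized Metropolis algorithms. The new factors are convex and nonnegative, so each iteration is still one normal draw on a polyhedron, and Theorem~\ref{thm:main} applies.

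\begin{corollary}\label{cor:centre}
The recentered sampler has $\tmix\le Cd^3\log(NdL)$, where its entrance level $L$ is given by Lemma~\ref{lem:entrance} with $R=\hat\eta^\top\bA_0\hat\eta$. In the setting of Corollary~\ref{cor:N}, it has $\tmix=O(\log N)$ whenever $\hat\eta$ stays bounded.
\end{corollary}

\section{Discussion}

Theorem~\ref{thm:main} turns the uniform ergodicity of the block slice sampler into a polynomial run length. Corollary~\ref{cor:N} determines its dependence on $N$ up to a logarithm, and Proposition~\ref{prop:sharp} shows that this logarithm is needed for some data. The lower bound of order $N^2$ concerns the worst starting point, so a well chosen start may do better.

The results have three limitations. Our constants can be exponential in the block sizes $q_j$, because we compare the random effect prior with a log-concave density. We do not claim that the powers of $d$ are optimal. Finally, like Ren et al.\ (2022), we count iterations in which the truncated normal draw is exact.

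\section*{Proofs}

\subsection*{Preliminaries}

Put $k_j=\max(1,a_0+q_j/2)$ and $k=\sum_jk_j$. Given the current state $\eta'$, the ratio of the density of $\tau_j-\tau_0$ to the $\mathrm{Gamma}(k_j,b_0+|u_j'|^2/2)$ density is nonincreasing. Hence
\begin{equation}\label{eq:dom}
\tau_j-\tau_0\ \text{ is stochastically at most }\ \mathrm{Gamma}(k_j,b_0+|u'_j|^2/2).
\end{equation}
This also holds when $\tau_0=0$. For $\eta\in\cC$,
\begin{equation}\label{eq:inS}
\Pr(\eta\in S)=\exp\Big[-\sum_i\{f_i(\eta)-f_i(\eta')\}_+\Big]\ge e^{-\Xi(\eta)} .
\end{equation}

We recall the known minorization. Given $(s,\tau)$, the next state has density proportional to $\I(\eta\in S)\exp\{-U(\eta)-\sum_j(\tau_j-\tau_0)|u_j|^2/2\}$. The normalizing constant is at most $\int_\cC e^{-U}$, and $\tau_j$ is stochastically largest when $u_j'=0$. Averaging over $(s,\tau)$ and using \eqref{eq:inS} gives
\begin{equation}\label{eq:minor}
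K(\eta',d\eta)\ge e^{-\Xi(\eta)}w(\eta)\,\nu(d\eta)=\delta\,\pi(d\eta).
\end{equation}
The constant of Ren et al.\ (2022) is obtained from $\delta$ by two changes. The density of $\nu$ is replaced by the untruncated normal density on $\cC$, and $w$ is replaced by $\prod_j\{1+|u_j|^2/(2b_0)\}^{-k_j}$. Neither change increases $\delta$; for the second, this follows from \eqref{eq:dom}.

Until the end of the proof of Theorem~\ref{thm:main} we use the coordinates
\[
x=\bA_0^{1/2}\eta,\qquad x_j=\sqrt{\tau_0}\,u_j,\qquad \theta_j=\tau_j/\tau_0-1,\qquad\lambda=b_0\tau_0 ,
\]
and we denote the chain by $X_n$. The Hessian of $U$ is now the identity. From $x$, the next state has density proportional to $e^{-U_\theta}$ on $S$, where
\[
U_\theta(z)=U(z)+\sum_j\theta_j|z_j|^2/2 .
\]
Put $\Gamma=U_\theta(x)-U(x)\ge0$. By \eqref{eq:dom},
\begin{equation}\label{eq:theta}
\E\theta_j\le\frac{k_j}{\lambda+|x_j|^2/2},\qquad \E\Gamma\le k .
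\end{equation}

The $j$th factor of $w$ is $\int_0^\infty e^{-\theta|x_j|^2/2}p_j(\theta)\,d\theta$, where $p_j(\theta)\propto(1+\theta)^{a_0+q_j/2-1}e^{-\lambda\theta}$. This factor is positive and continuous, and it is asymptotic to $2p_j(0)/|x_j|^2$. Define
\[
\chi(x)=\sum_j\log(1+|x_j|^2),\qquad \tilde\pi(x)\propto\I(x\in\cC)\,e^{-U(x)-\Xi(x)-\chi(x)} .
\]
Then
\begin{equation}\label{eq:compare}
c\le we^{\chi}\le C,\qquad c\le\pi/\tilde\pi\le C .
\end{equation}
Differentiation gives $|\nabla\chi|\le\sqrt r$ and $\nabla^2\chi\succeq-I/4$. Thus $U+\chi$ is $3/4$-strongly convex, and $\tilde\pi$ is log-concave.

The second inequality in part (a) of the next lemma is classical; see Fradelizi (1997).

\begin{lemma}\label{lem:hom}
Let $Y$ have density proportional to $e^{-\phi}$ on a closed convex set $S\subset\R^d$, where $\phi$ is convex and continuous. Put $\phi_*=\min_S\phi$. For $z\in S$, $0<\epsilon<1$ and measurable $g\ge0$,
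\begin{equation}\label{eq:hom}
\E g(Y)\ge(1-\epsilon)^d\,\E\big[g\{(1-\epsilon)Y+\epsilon z\}\,e^{\epsilon\{\phi(Y)-\phi(z)\}}\big].
\end{equation}
In particular:
\begin{enumerate}
\item[(a)] $\E e^{\epsilon\{\phi(Y)-\phi_*\}}\le(1-\epsilon)^{-d}$, and $\E\phi(Y)\le\phi_*+d$.
\item[(b)] If $g\ge0$ is concave and bounded on $S$, then $\E g(Y)\ge g(z)/\{d+1+\phi(z)-\phi_*\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Restrict the integral to $(1-\epsilon)S+\epsilon z$, change variables and use the convexity of $\phi$. This gives \eqref{eq:hom}. For (a), take $g=1$ and let $z$ be a minimizer, then apply Jensen's inequality and let $\epsilon\to0$. For (b), \eqref{eq:hom} gives
\[
\E g(Y)\ge(1-\epsilon)^de^{-\epsilon\{\phi(z)-\phi_*\}}\{(1-\epsilon)\E g(Y)+\epsilon g(z)\}.
\]
Equality holds at $\epsilon=0$, so the derivative of the right side there is nonpositive.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:entrance}]
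The variables $s$ and $\theta$ are independent. If $S$ contains a point $z$ as in the hypothesis, then Lemma~\ref{lem:hom}(a) and \eqref{eq:theta} give
\[
\E\{U(X_1)\mid s\}\le\E\{U_\theta(z)\mid s\}+d\le C(R+d).
\]
Markov's inequality proves the first claim.

For the second claim we use the original coordinates. With probability $e^{-1/2}>1/2$, every $E_i$ is at least $1/(2N)$, and then $v_i$ lies in the interval $\{\xi_i\le s_i\}$. In that case $S=\{\mathbf Dz\le\mathbf e\}$, where the rows of $\mathbf D$ are, up to sign, rows of $\bM$ and $\mathbf R$. Every entry of $\mathbf e$ is at least $-a$, where $a=\max(|v|_\infty,|\mathbf c|_\infty)$. We now argue as for the error bound of Hoffman (1952). The point of $S$ nearest the origin has the form $z=-\mathbf D_J^\top\gamma$, with $\gamma\ge0$ and $J$ a set of linearly independent active rows. Hence
\[
|z|^2=-\gamma^\top\mathbf e_J\le\sqrt d\,a|\gamma|\le\sqrt d\,a|z|/\sigma .\qedhere
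\]
\end{proof}

\subsection*{From an arbitrary state to a warm start}

Although a slice has $N$ constraints, $\Xi$ can increase on it by only about $d\log N$. The proof counts vertices in the manner of Clarkson and Shor (1989).

\begin{lemma}\label{lem:noise}
From every state $x$, we have $\E\sup_S\Xi\le\Xi(x)+\alpha$, where $\alpha=2d\log(4N)$.
\end{lemma}

\begin{proof}
Discard the constant $f_i$; if none remain, there is nothing to prove. Drop the constraint $\cC$ and work in the span of the remaining design rows, of dimension $d'\le d$. In this space the polyhedron $S'=\{f_i\le s_i\text{ for all }i\}$ contains no line. The convex function $g(z)=\sum_i\{f_i(z)-f_i(x)\}_+$ is at most $\sum_iE_i$ on $S'$, so it attains its supremum at a vertex.

A candidate vertex $z$ is specified by a set $J$ of $d'$ linearly independent rows and by one finite endpoint of $\{\xi_i\le s_i\}$ for each $i\in J$. There are at most $(2N)^d$ candidates, and each depends only on $(E_i)_{i\in J}$. Write $g(z)=\sum_{i\in J}E_i+g_0$ with $g_0\ge0$. Given $(E_i)_{i\in J}$, the candidate lies in $S'$ with probability $e^{-g_0}$. Thus $\E\{e^{g(z)/2}\I(z\in S')\}\le2^d$. Summing over candidates gives $\E\exp(\sup_{S'}g/2)\le(4N)^d$. Jensen's inequality finishes the proof.
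\end{proof}

\begin{lemma}\label{lem:warm}
There are $n_1\le C(G+dH)\log L$ and $2\le W\le Cd(G+dH)\log(4N)$ with the following property. If $U(x)+\Xi^\flat(x)\le L$, then $K^{2n_1}(x,\cdot)\ge\mu_x/4$ for a probability measure $\mu_x$ with $d\mu_x/d\pi\le e^W$.
\end{lemma}

\begin{proof}
Put
\[
t=\frac1{64(H+k/\lambda)},\qquad D=G+\frac{2k+2d+1}{t}\le C(G+dH),
\]
\[
W_0=512D\alpha,\qquad n_1=\lceil256D\log(1+L)\rceil .
\]
For a current state $x$ and $z\in\cC$, write $x_t(z)=(1-t)x+tz$. Since the $f_i$ are convex and nonnegative, \eqref{eq:inS} gives
\begin{equation}\label{eq:feas}
\Pr\{x_t(z)\notin S\}\le t\,\Xi(z).
\end{equation}
By \eqref{eq:theta}, the event $\mathcal T=\{\theta_j\le1/(4t)\text{ for all }j\}$ has probability at least $15/16$. We have
\begin{gather*}
U\{x_t(z)\}=(1-t)U(x)+tU(z)-t(1-t)|x-z|^2/2,\\
|x_j+t(z_j-x_j)|^2/2\le|x_j|^2+t^2|z_j-x_j|^2 .
\end{gather*}
Therefore, on $\mathcal T$,
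\begin{equation}\label{eq:segment}
U_\theta\{x_t(z)\}\le(1-t)U(x)+tU(z)+2\Gamma .
\end{equation}

\emph{Step 1: drift of $U$.}
Let $\bar x$ be the posterior mean, so that $U(\bar x)\le G$ and $\Xi(\bar x)\le H$. The event $\mathcal G=\mathcal T\cap\{x_t(\bar x)\in S\}$ has probability at least $3/4$. Evaluating $U_\theta$ at $x_t(\bar x)$ on $\mathcal G$, and at $x$ otherwise, gives
\[
\min_SU_\theta\le\{1-t\,\I(\mathcal G)\}U(x)+tG+2\Gamma .
\]
By Lemma~\ref{lem:hom}(a), $KU(x)\le\E\min_SU_\theta+d$. Hence
\begin{equation}\label{eq:driftU}
KU\le(1-t/2)U+tD .
\end{equation}
Put $\Delta=U(x)+tG+2\Gamma-\min_SU_\theta\ge0$ and $a(x)=\E(d+1+\Delta)$. The same bound on $KU$ gives
\begin{equation}\label{eq:amort}
a\le tD+U-KU .
\end{equation}

\emph{Step 2: drift of $\Xi$.}
Let $\psi=1+\log(1+\Xi/W_0)$ if every $\xi_i$ is a multiple of $e^v$, and $\psi=1+\Xi/W_0$ otherwise. In both cases $\psi$ is convex, $1\le\psi\le1+\Xi^\flat$ and $\psi(\bar x)\le2$. By Lemma~\ref{lem:noise}, $\bar\psi=\sup_S\psi$ satisfies $\E\bar\psi\le\psi(x)+\alpha/W_0$.

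Suppose that $\psi(x)\ge4$. On $\mathcal G$ we have $\bar\psi-\psi\{x_t(\bar x)\}\ge t\psi(x)/2$ and, by \eqref{eq:segment}, $U_\theta\{x_t(\bar x)\}-\min_SU_\theta\le\Delta$. Lemma~\ref{lem:hom}(b) with $g=\bar\psi-\psi$ gives
\[
\E\{\psi(X_1)\mid s,\theta\}\le\bar\psi-\frac{t\psi(x)}2\,\frac{\I(\mathcal G)}{d+1+\Delta}.
\]
By the Cauchy--Schwarz inequality, the last fraction has mean at least $\Pr(\mathcal G)^2/a(x)\ge1/\{2a(x)\}$. Since $K\log\psi-\log\psi\le K\psi/\psi-1$, it follows that at every state
\begin{equation}\label{eq:driftpsi}
K\log\psi\le\log\psi+\frac{\alpha}{W_0}-\frac t4\,\frac{\I(\psi\ge4)}{a}.
\end{equation}

\emph{Step 3: averaging over time.}
The function $a$ may be large at single states, but \eqref{eq:amort} telescopes. Start from $x$ with $U(x)+\Xi^\flat(x)\le L$. By \eqref{eq:driftU} and $D\ge3/t$, we have $\E U(X_n)\le3D$ for $n\ge n_1$. Let $J$ be uniform on $\{n_1,\dots,2n_1-1\}$ and independent of the chain. Sum \eqref{eq:amort} over this range and \eqref{eq:driftpsi} over $0\le n<2n_1$. This gives
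\[
\E a(X_J)\le tD+\frac{3D}{n_1}\le2tD,\qquad
\E\frac{\I\{\psi(X_J)\ge4\}}{a(X_J)}\le\frac4t\Big\{\frac{\log(1+L)}{n_1}+\frac{2\alpha}{W_0}\Big\}\le\frac1{32tD}.
\]
By the Cauchy--Schwarz inequality, $\Pr\{\psi(X_J)\ge4\}\le1/4$. Also $\Pr\{U(X_J)>12D\}\le1/4$. So for some $n<2n_1$, with probability at least $1/2$,
\begin{equation}\label{eq:good}
U(X_n)\le12D,\qquad\Xi(X_n)\le e^3W_0 .
\end{equation}

\emph{Step 4: one further iteration.}
Now let $x$ be a state satisfying the bounds \eqref{eq:good}. The set $V_0=\{z\in\cC:U(z)\le4G,\ \Xi(z)\le4H\}$ is bounded and has $\pi(V_0)\ge1/2$. Write $|V_0|$ for its volume. By \eqref{eq:feas} and Markov's inequality, with probability at least $7/8$ the slice contains half the volume of $(1-t)x+tV_0$. Intersect this event with $\mathcal T$ and with $\{\Gamma\le4k\}$. The intersection has probability above $1/2$, and on it \eqref{eq:segment} gives
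\[
Z_{s,\theta}:=\int_Se^{-U_\theta}\ge\tfrac12t^d|V_0|e^{-20D}.
\]
On the other hand, $Z:=\int_\cC e^{-U-\Xi}w\le2|V_0|\sup_{V_0}w$. By strong convexity of $U$, every point of $V_0$ is within $C\sqrt D$ of $x$. Hence \eqref{eq:compare} gives $\sup_{V_0}w\le Ce^{C\sqrt D}w(x)$.

The stationary density of $(s,\theta)$ is $e^{-\sum_is_i}\prod_jp_j(\theta_j)\,Z_{s,\theta}/Z$. Relative to it, the law of $(s,\theta)$ given $x$ has density at most
\[
\frac{e^{\Xi(x)}Z}{w(x)Z_{s,\theta}} .
\]
On the event above this is at most $e^{CW_0}$, because $d\log(1/t)\le D$. Conditionally on that event, the next state therefore has density at most $2e^{CW_0}$ relative to $\pi$. Further iterations and mixtures preserve this bound. Combining it with Step 3 proves the lemma.
\end{proof}

\subsection*{From a warm start to the posterior}

Define
\[
\rho(x,z)=|x-z|+\sum_i|f_i(x)-f_i(z)|,\qquad \ell(v)=\log(e/v),
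\]
\[
\Theta(v)=1+\min\Big\{\frac{G+H}{\ell(v)},\frac B{\sqrt{\ell(v)}}\Big\}.
\]
Both $\Theta(v)$ and $v/\Theta(v)$ are nondecreasing on $(0,1]$.

\begin{lemma}\label{lem:iso}
Let $A_1,A_2,A_3$ partition $\cC$, with $\rho(A_1,A_2)\ge\epsilon$ for some $\epsilon\in(0,1]$. If $0<v=\tilde\pi(A_1)\le\tilde\pi(A_2)$, then $\tilde\pi(A_3)\ge c\,\epsilon v/\Theta(v)$.
\end{lemma}

\begin{proof}
We use the needle decomposition of Klartag (2017, Theorem 1.2), in the following form. Let $g$ be integrable on an open convex subset of $\R^d$, with $\int g=0$ and $\int|x||g|<\infty$. Then Lebesgue measure on that set is a mixture of measures, almost every one of which integrates $g$ to zero. Each is a point mass, or is carried by an interval of a line and has a density whose $1/(d-1)$th power is concave.

Apply this to $g=\{\I(A_1)-v\}\tilde\pi$; for $d=1$ no decomposition is needed. Then $\tilde\pi$ is a mixture of probability measures $\tilde\pi_I$ on intervals, each with $\tilde\pi_I(A_1)=v$. In arc length, $\tilde\pi_I$ has density $e^{-V}$, where
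\[
V=U+\Xi+\chi+\zeta,\qquad e^{-\zeta/d}\text{ is concave}.
\]
Fix one interval. Let $T\sim\tilde\pi_I$ have distribution function $F$ and median $t_0$, and put
\[
H_I=d+\E(U+\Xi)(T),\qquad B_I=\E\sum_i|f_i'(T)| ,
\]
where primes denote derivatives along the interval. Define $\Theta_I$ like $\Theta$, with $H_I$ and $B_I$ in place of $G+H$ and $B$. With $\bar F=\min(F,1-F)$, we claim that almost everywhere
\begin{equation}\label{eq:oned}
1+\sum_i|f_i'|\le C\,\frac{F'}{\bar F}\,\Theta_I(\bar F).
\end{equation}

By reflection it suffices to treat $t\le t_0$. Put $h=F'(t)/F(t)$ and $\ell=\ell\{F(t)\}$. We first record three facts:
\begin{equation}\label{eq:facts}
\max\{-V'(t),V'(t_0)\}\le h,\qquad h\ge c\sqrt\ell,\qquad \E(T-t)_+\ge c\,\ell/h .
\end{equation}
For the first, integrating the tangent line bound for $V$ gives $-V'\le F'/F$ and $V'\le F'/(1-F)$. Also $F'/F$ is nonincreasing, because $F$ is log-concave. The second is the Gaussian isoperimetric comparison of Bakry and Ledoux (1996): for $3/4$-strongly convex $V$, the density at any quantile is at least $\sqrt{3/4}$ times the standard normal density at the corresponding quantile. For the third, put $\ell_0=\log\{1/F(t)\}\ge\log2$. Log-concavity gives $F(t+u)\le e^{hu-\ell_0}$, so
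\[
\E(T-t)_+\ge\int_0^{\ell_0/h}(1-e^{hu-\ell_0})\,du=(\ell_0-1+e^{-\ell_0})/h\ge c\,\ell/h .
\]

Every nonnegative convex function $g$ satisfies $g'(t)_+(T-t)_+\le g(T)$. Concavity of $e^{-\zeta/d}$ similarly gives $\zeta'(t)_+(T-t)_+\le d$. Hence
\begin{align*}
\sum_i|f_i'(t)|&=2\sum_if_i'(t)_++U'(t)+\zeta'(t)+\chi'(t)-V'(t)\\
&\le\frac{2H_I}{\E(T-t)_+}+\sqrt r+h\ \le\ Ch\,(1+H_I/\ell).
\end{align*}
For a second bound, monotonicity of $f_i'$ gives $|f_i'(t_0)|\le2\E|f_i'(T)|$. Since $V-\Xi$ is convex,
\[
\sum_i|f_i'(t)|\le2B_I+\Xi'(t_0)-\Xi'(t)\le2B_I+V'(t_0)-V'(t)\le Ch\,(1+B_I/\sqrt\ell).
\]
These two bounds and $h\ge c$ prove \eqref{eq:oned}.

If $\tilde\pi_I(A_2)<v/2$, then $\tilde\pi_I(A_3)\ge1/4$. Otherwise both $A_1$ and $A_2$ meet the interval $\{\bar F\ge v/5\}$. By continuity, this interval contains a subinterval on which $0<\rho(\cdot,A_1)<\epsilon$, with the values $0$ and $\epsilon$ at its ends. The subinterval lies in $A_3$, and its ends are at $\rho$-distance at least $\epsilon$. Integrating \eqref{eq:oned} over it gives $\epsilon\le C\tilde\pi_I(A_3)\Theta_I(v)/v$. In both cases,
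\[
\tilde\pi_I(A_3)\ge c\,\epsilon v/\Theta_I(v).
\]
By \eqref{eq:compare}, the mixture average of $\Theta_I(v)$ is at most $C\Theta(v)$. Jensen's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:profile}
Let $\mu_0$ be a probability measure with $d\mu_0/d\pi\le e^W$, where $W\ge2$. Then $\|\mu_0K^n-\pi\|\le1/4$ for
\[
n\ge C\big[W+\min\{(G+H)^2,B^2\log W\}\big].
\]
\end{lemma}

\begin{proof}
The laws of $s$ given $x$ and given $z$ are within $\sum_i|f_i(x)-f_i(z)|$ in total variation. The derivative of the conditional density of $\theta_j$ with respect to $|x_j|^2/2$ has $L^1$ norm at most $2\E\theta_j$. By \eqref{eq:theta}, the two laws of $\theta_j$ are therefore within
\[
k_j\Big|\log\frac{\lambda+|x_j|^2/2}{\lambda+|z_j|^2/2}\Big|\le\frac{k_j|x-z|}{\sqrt{2\lambda}} .
\]
Thus $\|K(x,\cdot)-K(z,\cdot)\|\le C\rho(x,z)$.

Let $0<\pi(A)\le1/2$. Put
\[
A_1=\{x\in A:K(x,A^c)<1/4\},\qquad A_2=\{x\in A^c:K(x,A)<1/4\},
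\]
and let $A_3$ be the rest of $\cC$. Then $\rho(A_1,A_2)\ge c$, and reversibility gives $\int_AK(x,A^c)\,d\pi\ge\pi(A_3)/8$. Either $\pi(A_3)\ge\pi(A)/2$, or both $A_1$ and $A_2$ have measure at least $\pi(A)/2$. In the latter case we apply Lemma~\ref{lem:iso} and \eqref{eq:compare}. In either case,
\begin{equation}\label{eq:cond}
\int_AK(x,A^c)\,d\pi\ge c\,\pi(A)/\Theta\{\pi(A)\}.
\end{equation}

Let $\mathcal E(g)=\langle g,g-Kg\rangle_\pi$. Cheeger's inequality (Lawler and Sokal, 1988) turns \eqref{eq:cond} into two bounds. First, $\mathcal E(g)\ge c\,\Theta(1/2)^{-2}\Var_\pi g$ for all $g\in L^2(\pi)$. Second, $\mathcal E(g)\ge c\,\Theta(v)^{-2}\E_\pi g^2$ if $g\ge0$ is supported on a set of measure at most $v\le1/2$.

Let $g_n=d(\mu_0K^n)/d\pi$ have variance $\sigma_n$, so that $\sigma_0\le e^W$. Positivity of $K$ gives $\sigma_{n+1}\le\sigma_n-\mathcal E(g_n)$. When $\sigma_n\ge8$ we use the truncation $(g_n-\sigma_n/4)_+$ of Goel et al.\ (2006). Its support has measure at most $4/\sigma_n$, its second moment is at least $\sigma_n/2$, and its Dirichlet form is at most $\mathcal E(g_n)$. Hence, in all cases,
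\[
\sigma_{n+1}\le\sigma_n\exp\big[-c\,\Theta\{\min(1/2,4/\sigma_n)\}^{-2}\big].
\]
For $j\ge2$, the number of steps with $2^j\le\log\sigma_n<2^{j+1}$ is therefore at most
\[
C\big[2^j+\min\{2^{-j}(G+H)^2,B^2\}\big].
\]
A further $C[1+\min\{(G+H)^2,B^2\}]$ steps take $\sigma_n$ from $e^4$ to $1/4$. Sum over $2^j\le W$ and use $\|\mu_0K^n-\pi\|\le\sqrt{\sigma_n}/2$.
\end{proof}

\subsection*{Main results}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Run one iteration to reach the entrance level, then apply Lemmas~\ref{lem:warm} and~\ref{lem:profile}. Since $\log W\le C\Lambda$, the total number $n_0$ of iterations is at most the right side of \eqref{eq:main}. For every $x$ we obtain $K^{n_0}(x,\cdot)\ge\mu_x'/16$, where $\mu'_x$ is a probability measure within $1/4$ of $\pi$. Thus
\[
\sup_{x,z}\|K^{n_0}(x,\cdot)-K^{n_0}(z,\cdot)\|\le31/32 .
\]
This supremum is submultiplicative in the number of iterations, so $\tmix\le Cn_0$.

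For the lower bound, Lemma~\ref{lem:hom}(a) and \eqref{eq:theta} give $KU\le U+k+d$. Starting at the minimizer of $U$ over $\cC$, we get $\E U(X_n)\le n(k+d)$. Carbery and Wright (2001, Theorem 8) show that, under any log-concave law, a nonzero quadratic polynomial $P$ satisfies $\Pr(|P|\le\epsilon\E|P|)\le C\sqrt\epsilon$ with an absolute constant. Apply this to $U$ under $\tilde\pi$ and use \eqref{eq:compare}. We get $\pi(U>c\,\E_\pi U)\ge1/2$. At $n=\tmix$ the chain lies in this set with probability at least $1/4$, so $\tmix(k+d)\ge c\,\E_\pi U$. Since also $\tmix\ge1$, the lower bound follows.

Finally, $d\pi/d\nu=e^{-\Xi}w/\delta$ and $w\le1$. By Jensen's inequality and Lemma~\ref{lem:hom}(a),
\[
\E_\pi(U/2+\Xi)\le\log\big(\delta^{-1}\E_\nu e^{U/2}\big)\le\log(1/\delta)+d\log2 .
\]
Hence $G+H\le4\mathcal D$, and \eqref{eq:delta} follows from \eqref{eq:main}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:iff}]
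Put $U_0(\eta)=\frac12\eta^\top\bA_0\eta-\mu_*^\top\eta$. If $\bA_0v=0$, then $\mu_*^\top v=y^\top\bM v$. So \eqref{eq:cone} says that the sublevel sets of $U_0$ in $\cC$ have no nonzero recession direction, that is, they are bounded.

If they are bounded, the convex function $U_0$ grows at least linearly on $\cC$, and $\int_\cC e^{-U_0}<\infty$. The proof of \eqref{eq:minor} then applies with $U_0$ in place of $U$, and the chain is uniformly ergodic.

Suppose instead that a sublevel set is unbounded. From $\eta'$, the next state $Y$ has density proportional to $e^{-\phi}$ on $S$, where $\phi=U_0+\sum_j(\tau_j-\tau_{0j})|u_j|^2/2$. This is almost surely integrable, because the posterior is proper. By \eqref{eq:dom}, $\Gamma=\phi(\eta')-U_0(\eta')\ge0$ has mean at most $k$. Lemma~\ref{lem:hom}(a) gives
\begin{equation}\label{eq:up}
\E\{U_0(Y)-U_0(\eta')\}_+\le k+d .
\end{equation}

Fix $R,b>0$ and a positive integer $J$. Suppose that $U_0(\eta')\le b$ and $|\eta'|>3RJ$, and put $\epsilon_l=3Rl/|\eta'|$ for $1\le l\le J$. The balls of radius $R$ about the points $\epsilon_l\eta'$ are disjoint. Apply \eqref{eq:hom} to the indicator of the $l$th ball, with $z=\eta'$ and $\epsilon=\epsilon_l$, and sum over $l$. With $a=b+\max_{|\eta|\le R}|U_0(\eta)|$, this yields
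\[
1\ge J(1-\epsilon_J)^de^{-\epsilon_J(a+\Gamma)}\Pr(|Y|\le R\mid s,\tau).
\]
Since $\E\Gamma\le k$ and $J$ is arbitrary, $\Pr(|Y|\le R)\to0$ as $|\eta'|\to\infty$, uniformly over $\{U_0\le b\}$.

Let the starting point tend to infinity within a sublevel set of $U_0$. We use the last limit and \eqref{eq:up} inductively. For each fixed $n$, the value of $U_0$ at the $n$th state stays bounded above in probability, and the norm of that state tends to infinity in probability. Hence $\sup_\eta\|K^n(\eta,\cdot)-\pi\|=1$ for every $n$.
\end{proof}

\subsection*{Examples}

\begin{proof}[Proof of Corollary~\ref{cor:N}]
In this proof, constants may depend on $b$, $d$, $\cC$ and the whole prior. Let $\pi_0$ be the constrained prior of $\eta$, which has Gaussian tails, and let $\mathcal L=\exp(y^\top\bM\eta-\Xi)$. On the unit ball $\log\mathcal L\ge-CN$, so $\E_{\pi_0}\mathcal L\ge e^{-CN}$. In the logistic case $\mathcal L\le1$. In the other cases $y_iv-\xi_i(v)/2\le Cy_i^2$, so $\log\mathcal L\le CN-\Xi/2$. In all cases $d\pi/d\pi_0\le e^{CN}$. Jensen's inequality applied to $e^{c|\eta|^2}$ gives $\E_\pi|\eta|^2=O(N)$.

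Since $|\mu_*|=O(N)$, it follows that
\[
G=U(0)+O(N^{3/2}),\qquad U(0)=\max_{\eta\in\cC}\big(\mu_*^\top\eta-\tfrac12\eta^\top\bA_0\eta\big)=O(N^2).
\]
In the logistic case $|\xi_i'|\le1$, so $B=O(N)$ and $H=O(N^{3/2})$. In the other cases, nonnegativity of relative entropy gives $\E_\pi\log\mathcal L\ge\log\E_{\pi_0}\mathcal L\ge-CN$, so $H=O(N)$. There $|\xi_i'|\le1+\xi_i$, so again $B=O(N)$.

Let $z=0$ in the normal case. Otherwise let $z$ have intercept $-\log(2bN)$ and all other coordinates zero. Then $z\in\cC$ and $\Xi(z)\le1/2$, so \eqref{eq:inS} gives $\Pr(z\in S)>1/2$ from every state. Lemma~\ref{lem:entrance} applies with $R=O(N^2)$ and gives $L=O(N^3)$. Thus $\Lambda=O(\log N)$, and \eqref{eq:main} gives the upper bound.

If $|\sum_iy_i|\ge N/b$, maximizing over the intercept alone gives $U(0)\ge cN^2$ for large $N$. Hence $G\ge cN^2$, and both lower bounds follow from Theorem~\ref{thm:main}.
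\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
(a) The upper bound is Corollary~\ref{cor:N}. Let $N\ge8$ and $x\ge2$, and put $x'=\min(x,N/2)$. The next state is $\mathrm N(N,1)$ truncated above at a point that is at least $x+\min_iE_i$. It is therefore stochastically at least $x'+\Delta$, where
\[
\Delta=\min(E/N,1)-E'/(N-x'-1)
\]
and $E,E'$ are independent standard exponentials. We have $\E\Delta\ge-Cx'/N^2$, $\E\Delta^2\le C/N^2$ and $\E\Delta_+\le1/N$.

Let $g(x)=1/\min\{\max(x,1),N/2\}$, which is nonincreasing. Treating $\Delta\ge-x'/2$ and $\Delta<-x'/2$ separately shows that
\[
g(x'+\Delta)\le\frac1{x'}-\frac{\Delta}{x'^2}+\frac{4\Delta^2}{x'^2}+\frac{4\Delta_+}{N^2}.
\]
Hence $Kg(x)\le(1+C/N^2)g(x)$ for $x\ge2$. Start at $N/2$. By optional stopping, the probability of entering $(-\infty,\sqrt N]$ within $n$ steps is at most $2N^{-1/2}(1+C/N^2)^n$. This tends to zero for $n\le cN^2\log N$.

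The likelihood is at most one, and it is at least $e^{-1}$ on $[\log N,\infty)$. So $\pi(x>\sqrt N)\le\exp(-N/2+C\log^2N)\to0$. This proves the lower bound.

(b) On $\cC$ we have $0\le f_i-\gamma\beta_i\le\log2$. The posterior is thus within a constant factor of the density proportional to $\exp\{-\gamma(\beta_1+\beta_2)-|\beta|^2/2\}$. The integral of this function is of order $e^{-\gamma}/\gamma$ over each of the sets $\cC$, $\cC\cap\{\beta_1\le1/3\}$ and $\cC\cap\{2/3\le\beta_1\le1\}$. Hence $\log(1/\delta)\sim\gamma$ and $\Var_\pi f_1\ge c\gamma^2$.

Since $f_1=s_1-E_1$, at stationarity $\mathcal E(f_1)=\E\Var(f_1\mid s)\le\Var E_1=1$. The spectral gap is therefore at most $C\gamma^{-2}$, and \eqref{eq:gap} gives $\tmix\ge c\gamma^2$. In Lemma~\ref{lem:entrance}, $\sigma$ is bounded below, so we may take $L=O(\gamma)$. The upper bound now follows from \eqref{eq:delta}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:centre}]
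We use the coordinates $x=\bA_0^{1/2}\eta$, and $U$ and $\Xi$ now denote the recentered functions. At $\hat x$ both $\Xi$ and $\nabla\Xi$ vanish, so $\hat x$ also minimizes $U$ over $\cC$. Thus $V=U+\Xi$ satisfies $V(\hat x)=0$ and $V(x)\ge|x-\hat x|^2/2$ on $\cC$. It follows that
\[
\chi(\hat x)-\chi(x)\le\sqrt r\,|x-\hat x|\le r+V(x)/2 .
\]
Lemma~\ref{lem:hom}(a) gives $\E_{\tilde\pi}(V+\chi)\le\chi(\hat x)+d$, so $\E_{\tilde\pi}V\le2(d+r)$. By \eqref{eq:compare}, $G+H\le Cd$, and \eqref{eq:main} gives the stated bound.

Every slice contains $\hat x$, so Lemma~\ref{lem:entrance} applies with $R=|\hat x|^2$. In the setting of Corollary~\ref{cor:N} with $\hat\eta$ bounded, the maximum in that lemma is over a uniformly bounded set. Hence $L=O(N)$.
\end{proof}

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Andrieu, C., Lee, A., Power, S. and Wang, A. Q. (2024). Explicit convergence bounds for Metropolis Markov chains: isoperimetry, spectral gaps and profiles. \emph{Ann. Appl. Probab.} 34. arXiv:2211.08959.
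\item Ascolani, F. and Zanella, G. (2025). Mixing times of data-augmentation Gibbs samplers for high-dimensional probit regression. arXiv:2505.14343.
\item Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. \emph{Invent. Math.} 123, 259--281.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. \emph{Math. Res. Lett.} 8, 233--248.
\item Clarkson, K. L. and Shor, P. W. (1989). Applications of random sampling in computational geometry, II. \emph{Discrete Comput. Geom.} 4, 387--421.
\item Cornish, R., Vanetti, P., Bouchard-C\^ot\'e, A., Deligiannidis, G. and Doucet, A. (2019). Scalable Metropolis--Hastings for exact Bayesian inference with large datasets. \emph{Proc. 36th ICML}.
\item Cui, J. and Qin, Q. (2025). Convergence analysis of data augmentation algorithms in Bayesian lasso models with log-concave likelihoods. arXiv:2512.20041.
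\item Damien, P., Wakefield, J. and Walker, S. (1999). Gibbs sampling for Bayesian non-conjugate and hierarchical models by using auxiliary variables. \emph{J. R. Stat. Soc. B} 61, 331--344.
\item Fradelizi, M. (1997). Sections of convex bodies through their centroid. \emph{Arch. Math.} 69, 515--522.
\item Ghosal, R. and Ghosh, S. K. (2022). Bayesian inference for generalized linear model with linear inequality constraints. \emph{Comput. Statist. Data Anal.} 166, 107335.
\item Goel, S., Montenegro, R. and Tetali, P. (2006). Mixing time bounds via the spectral profile. \emph{Electron. J. Probab.} 11, 1--26.
\item Hoffman, A. J. (1952). On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 263--265.
\item Klartag, B. (2017). Needle decompositions in Riemannian geometry. \emph{Mem. Amer. Math. Soc.} 249. arXiv:1408.6322.
\item Lawler, G. F. and Sokal, A. D. (1988). Bounds on the $L^2$ spectrum for Markov chains and Markov processes: a generalization of Cheeger's inequality. \emph{Trans. Amer. Math. Soc.} 309, 557--580.
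\item Lee, H. and Zhang, K. (2024). Fast mixing of data augmentation algorithms: Bayesian probit, logit, and lasso regression. arXiv:2412.07999.
\item Lov\'asz, L. (1999). Hit-and-run mixes fast. \emph{Math. Program.} 86, 443--461.
\item Mira, A. and Tierney, L. (2002). Efficiency and convergence properties of slice samplers. \emph{Scand. J. Statist.} 29, 1--12.
\item Natarovskii, V., Rudolf, D. and Sprungk, B. (2021). Quantitative spectral gap estimate and Wasserstein contraction of simple slice sampling. \emph{Ann. Appl. Probab.} 31. arXiv:1903.03824.
\item Ren, B., Morris, J. and Barnett, I. (2022). Analysis of block slice samplers for Bayesian GLMMs and GAMs with linear inequality and shape constraints. arXiv:2212.07400.
\item Roberts, G. O. and Rosenthal, J. S. (1999). Convergence of slice sampler Markov chains. \emph{J. R. Stat. Soc. B} 61, 643--660.
\item Rudolf, D. and Sch\"ar, P. (2024). Dimension-independent spectral gap of polar slice sampling. \emph{Stat. Comput.} 34. arXiv:2305.03685.
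\item Wang, X. and Roy, V. (2018). Analysis of the P\'olya-Gamma block Gibbs sampler for Bayesian logistic linear mixed models. \emph{Statist. Probab. Lett.} 137, 251--256.
\end{list}

\end{document}
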